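# Optimal oracle inequalities for linear ill-posed problems with random dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the solution of a linear ill-posed problem over a random overcomplete dictionary. The known sparse oracle inequalities for this problem have remainders proportional to the mean of the inverse squared singular values of the operator. For a Gaussian dictionary and an arbitrary operator, we give matching upper and lower bounds on the smallest remainder compatible with a prescribed leading constant, and we attain them in polynomial time. With leading constant one, the optimal remainder can be of smaller order than the known one. With a larger leading constant, it can be exponentially smaller. For polynomially decaying singular values we also find the exact asymptotic constant.

**AMS Subject Classification:** Primary 62G05. Secondary 62C20.

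## 1 Introduction

Suppose that a vector $f\in\mathbb R^n$ has to be recovered from

$$y=Qf+\sigma\eta,\qquad \eta\sim N(0,I_n),\tag{1.1}$$

where $\sigma>0$ and the $n\times n$ matrix $Q$ are known. The singular values $\lambda_1\ge\dots\ge\lambda_n>0$ of $Q$ may decay arbitrarily fast. The classical estimators expand $f$ in a basis adapted to $Q$ [3, 4, 6], and they are accurate only if $f$ has a short expansion in that basis.

Pensky [16] replaced the basis by an overcomplete dictionary $\varphi_1,\dots,\varphi_p$ and analyzed a weighted lasso under a compatibility condition. Gupta and Pensky [10] proposed to draw the dictionary at random. Let $f_J$ be the projection of $f$ on the span of $\{\varphi_j,\ j\in J\}$, and let $\nu_j=\|(Q^T)^{-1}\varphi_j\|$. Up to normalization, their main theorem states that, with high probability,

$$\|\hat f-f\|^2\le\min_{|J|\le s}\Big\{\|f-f_J\|^2+C\sigma^2\log p\sum_{j\in J}\nu_j^2\Big\}.\tag{1.2}$$

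The theorem assumes that both the oracle and the lasso solution have at most $s$ nonzero coefficients. The version without this assumption requires a combinatorial minimization. Abramovich, De Canditiis and Pensky [1] later obtained (1.2), and an analogue in expectation, under a sparse eigenvalue condition, by aggregating over all models of size at most $s$.

For a random dictionary, $\mathbb E\nu_j^2=n^{-1}\sum_i\lambda_i^{-2}$. Thus a few small singular values make a typical dictionary element expensive. We ask how much of this cost is unavoidable when the approximation error may be multiplied by a given constant $L\ge1$. Put $k=s\log(ep/s)$. The results are as follows.

* Inequality (1.2) is attained in polynomial time, with no assumption on the oracle or on the output of the algorithm. It is one member of a family of inequalities indexed by $L$ (Theorem 1).
* For every $Q$ and $1\le L\le cn/k$, we bound the optimal remainder in expectation from above and below through one scalar equation (Theorem 2). For $L=1$ this gives an explicit formula, which can be smaller than the typical remainder in (1.2) by a factor $k/n$.
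* For fixed $L$, the optimal remainder is asymptotically $2k$ times an effective variance, up to an arbitrarily small perturbation of $L$ (Theorem 3). If $\lambda_i=e^{-\beta i}$, the factor $e^{2\beta n}$ in (1.2) becomes $e^{(2\beta+o(1))n/L}$, and this is best possible.

Several ingredients are known. For direct observations, tuning the lasso at the level $\sqrt{\log(p/s)}$ is studied in [2], and the constant $2$ for exactly sparse signals is obtained in [9, 18]. See [4] for heterogeneous noise in an orthonormal basis. Losses reweighted by a Tikhonov filter occur in the lava estimator [5], in misspecified heteroscedastic regression [14], and in state estimation, where the conflict between model error and noise amplification is analyzed in [7]. Our treatment of the algorithm adapts arguments of Jain, Tewari and Kar [11] and of Liu and Barber [13]. To our knowledge, the optimal remainder, the filters that attain it and the lower bounds are new.

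Section 2 constructs the estimator, and Section 3 states the main results. Section 4 evaluates them for two classes of operators. Section 5 discusses their scope, and Section 6 contains the proofs.

## 2 Construction of the estimator and a condition on the dictionary

We write $\|\cdot\|$ for the Euclidean and the spectral norm, and $\|t\|_0$ for the number of nonzero entries of $t$. For a vector $a\in\mathbb R^n$ and an $n\times n$ matrix $A$, put

$$\langle a\rangle=n^{-1}\sum_i a_i,\qquad \operatorname{var}(a)=\langle a^2\rangle-\langle a\rangle^2,\qquad \langle A\rangle=n^{-1}\operatorname{Tr}A.$$

Products and powers of vectors are taken entrywise. The matrix $\Phi$ has columns $\varphi_j$, and $1\le s\le n\le p$. Throughout,

$$k=s\log(ep/s),\qquad L=1+\epsilon\ \ (\epsilon\ge0),\qquad d_s(f)=\min_{|J|\le s}\|f-f_J\|.$$

Let $z=Q^{-1}y=f+\xi$. The covariance of $\xi$ is $\Sigma=\sigma^2(Q^TQ)^{-1}$, with eigenvalues $\sigma_i^2=\sigma^2/\lambda_i^2$. Define the *effective variance* $V(\epsilon)$ as the unique positive root of

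$$\frac1n\sum_{i=1}^n\frac{1+\epsilon}{\epsilon+V/\sigma_i^2}=1.\tag{2.1}$$

With $a_i=V/\sigma_i^2-1$, this equation reads $\sum_i a_i/(1+a_i/L)=0$. Each term is increasing in $a_i$ and nondecreasing in $L$, so $V(\epsilon)$ is nonincreasing. It equals the arithmetic mean of the $\sigma_i^2$ at $\epsilon=0$ and tends to their harmonic mean as $\epsilon\to\infty$.

The estimator depends on $\epsilon$, on an accuracy $\delta\in(0,1/2]$ and on a vector $\gamma\in[0,1]^n$. Let $v$ be the unique positive root of

$$\frac1n\sum_{i=1}^n\frac{L}{\epsilon+\gamma_i+v/\sigma_i^2}=1-\frac\delta L.\tag{2.2}$$

The root exists because the left-hand side decreases from a value at least one to zero. Let $\Gamma$ be the matrix with eigenvalues $\gamma_i$ in the eigenbasis of $\Sigma$. Define the commuting positive semidefinite matrices

$$N=\epsilon I+\Gamma,\quad D=I-\Gamma,\quad M=L(N+v\Sigma^{-1})^{-1},\quad W=v\Sigma^{-1}M,\quad H=D+N(I-M)^2.$$

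Given $\alpha\ge0$, consider the criterion

$$F(t)=(z-\Phi t)^TW(z-\Phi t)+2P(t),\qquad P(t)=\alpha\sum_{j=1}^p\omega_j|t_j|,\qquad \omega_j^2=\varphi_j^TW\Sigma W\varphi_j.$$

If $\gamma=0$, then $W=L\,Q^TQ\,(Q^TQ+\epsilon\sigma^2v^{-1}I)^{-1}$ is a Tikhonov filter. If also $\epsilon=0$, then $W=H=I$, $\omega_j=\sigma\nu_j$, and $F$ is the criterion of [10, 16].

Put $\delta_1=\delta/10$, $m=\lceil s/\delta_1^2\rceil$ and $\mu=\langle W\rangle+\delta_1$, and assume $2m\le p$. Let $\mathcal T$ soft-threshold the $j$-th coordinate at the level $\alpha\omega_j/\mu$ and then keep the $m$ coordinates that are largest in absolute value. Starting from $\theta^0=0$, iterate

$$\theta^{l+1}=\mathcal T\big(\theta^l+\mu^{-1}\Phi^TW(z-\Phi\theta^l)\big).$$

For a tolerance $\rho>0$, stop after $l_*=\lceil\log_2(2+F(0)/(\delta_1\rho))\rceil$ steps and set

$$\hat\theta=\theta^{l_*},\qquad \hat f=D^{1/2}\Phi\hat\theta+(I-D^{1/2})z.\tag{2.3}$$

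For $\gamma=0$ we have $\hat f=\Phi\hat\theta$. A nonzero $\gamma$ adds a small part of the residual back to the fit. This lowers the leading constant, and so permits downweighting of the noisiest directions even when $L=1$.

We say that $\Phi$ is *$A$-isometric* if

$$\big|h^T\Phi^TA\Phi h-\langle A\rangle\|h\|^2\big|\le\delta_1\|h\|^2\quad\text{whenever }\|h\|_0\le2m.\tag{2.4}$$

For $A=I$ this is the usual restricted isometry property.

## 3 Optimal solution of linear inverse problems using random dictionaries

In the first theorem $\Phi$ is fixed, and probabilities refer to the noise.

**Theorem 1.** *Let $f\in\mathbb R^n$ be arbitrary and let $\hat f$ be given by (2.3).*

*(i) Let $\gamma=0$, $\tau>0$ and $\alpha\ge\sqrt{2(\tau+1)\log p}$. If $\Phi$ is $W$- and $H$-isometric, then, with probability at least $1-2p^{-\tau}$,*

$$\|\hat f-f\|^2\le\min_{|J|\le s}\Big\{L\|f-f_J\|^2+\frac{4\alpha^2}{\langle WM\rangle+\delta/2}\sum_{j\in J}\omega_j^2\Big\}+\rho.\tag{3.1}$$

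*(ii) Let $\alpha=\sqrt{2\log(p/s)}$. If $\Phi$ is $A$-isometric for $A=I,W,WM,H$, then*

$$\mathbb E\|\hat f-f\|^2\le L\,d_s^2(f)+2kv+\frac{11}\delta\sum_{i=1}^n\gamma_i^2\sigma_i^2+\rho.\tag{3.2}$$

*If in addition $\gamma=0$, then, for every $x>0$, with probability at least $1-e^{-x}$,*

$$\|\hat f-f\|^2\le L\,d_s^2(f)+2v(\sqrt k+\sqrt x)^2+\rho.\tag{3.3}$$

For $\epsilon=0$ and $\gamma=0$ one has $\langle WM\rangle=1-\delta$, so (3.1) is (1.2) up to the tolerance $\rho$. Its only hypothesis is then a restricted isometry property of order $O(s)$. After normalization, all the random dictionaries of [10] have this property with high probability when $n\ge Ck$ [19, Theorem 5.65].

The next lemma handles the general case. Bounds of this type for the product of a fixed and a random matrix appear in [12].

**Lemma 1.** *Let the rows of $\sqrt n\,\Phi$ be independent, centered and isotropic, with sub-gaussian norms at most $K$. Put $\Lambda=L^2/\min_i(\epsilon+\gamma_i)$. There are $C_1,C_2>0$, depending only on $K$, such that if*

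$$n\ge C_1\delta^{-4}\Lambda k,$$

*then, with probability at least $1-8\exp(-C_2\delta^2n/\Lambda)$, the dictionary is $A$-isometric for $A=I,W,WM,H$. For $A=I$ alone, one may take $\Lambda=1$.*

**Corollary 1.** *One always has $v\le V((1-\delta)\epsilon)/(1-\delta)$. In particular, let $\Phi$ be as in Lemma 1, $\gamma=0$, $\epsilon>0$ and $n\ge C_1\delta^{-4}kL^2/\epsilon$. On the event of Lemma 1, the estimator of Theorem 1(ii) satisfies, for all $f\in\mathbb R^n$,*

$$\mathbb E\|\hat f-f\|^2\le(1+\epsilon)\,d_s^2(f)+\frac{2k}{1-\delta}\,V\big((1-\delta)\epsilon\big)+\rho.$$

We now turn to optimality. The smallest remainder compatible with the leading constant $1+\epsilon$ is

$$\Delta(\epsilon)=\inf_{\tilde f}\ \sup_{f\in\mathbb R^n}\Big\{\mathbb E\|\tilde f-f\|^2-(1+\epsilon)\,d_s^2(f)\Big\}.$$

The infimum is over all estimators, including those that use $\Phi$ and $s$, and the expectation is over the noise. Thus $\Delta(\epsilon)$ is a function of $\Phi$. It is nonnegative and nonincreasing in $\epsilon$. Let $R(\epsilon)$ be the unique positive root of

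$$\frac1n\sum_{i=1}^n\frac{1+\epsilon}{\epsilon+R/(k\sigma_i^2)+\big(R/(n\sigma_i^2)\big)^{1/3}}=1.\tag{3.4}$$

In the remaining statements, $\Phi$ has independent $N(0,1/n)$ entries. The tight frame dictionary of [10] has this distribution.

**Theorem 2.** *For every $\delta\in(0,1/2]$ there is $C$, depending only on $\delta$, with the following property. For every $Q$, $\sigma$ and $\epsilon\ge0$ with $n\ge C(1+\epsilon)k$, with probability at least $1-\delta$,*

$$\frac1C\Big\{R\big((1+\delta)\epsilon\big)+\Big(\frac k{4n}-\epsilon\Big)_+^2\operatorname{Tr}\Sigma\Big\}\le\Delta(\epsilon)\le C\Big\{R\big((1-\delta)\epsilon\big)+\Big(\frac{Ck}n-\epsilon\Big)_+^2\operatorname{Tr}\Sigma\Big\}.$$

*The upper bound is attained by an estimator of the form (2.3).*

For leading constant one, the case treated in [10], the answer is explicit.

**Corollary 2.** *If $n\ge Ck$, then with probability at least $1-\delta$, up to factors depending only on $\delta$,*

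$$\Delta(0)\asymp\min_{0\le d\le n}\Big\{\frac kn\sum_{i\le d}\sigma_i^2+\frac1{n^2}\Big(\sum_{i>d}\sigma_i^{2/3}\Big)^3\Big\}+\frac{k^2}{n^2}\sum_{i=1}^n\sigma_i^2.$$

The choice $d=n$ gives the mean remainder of (1.2) for $|J|=s$, with $\log(ep/s)$ in place of $\log p$. A smaller $d$ is better when a few singular values dominate $\operatorname{Tr}\Sigma$.

The last theorem shows that the factor $2$ in Corollary 1 cannot be reduced.

**Theorem 3.** *Fix $\epsilon\ge0$ and $\delta\in(0,1/2]$. Let $k/n\to0$, with $Q$ and $\sigma$ depending on $n$ in any way. Then, with probability tending to one,*

$$(2-\delta)\,k\,V(\epsilon+\delta)\le\Delta(\epsilon)\le(2+\delta)\,k\,V\big((1-\delta)\epsilon\big).$$

## 4 Mildly and severely ill-posed problems

We write $X\asymp_P Y$ if both $X/Y$ and $Y/X$ are bounded in probability.

**Corollary 3.** *Fix $\beta>0$ and let $k/n\to0$.*

*(a) If $\lambda_i=i^{-\beta}$ and $\epsilon\ge0$ is fixed, then $\Delta(\epsilon)=(2+o_P(1))\,v_\beta(\epsilon)\,\sigma^2kn^{2\beta}$, where $v_\beta(\epsilon)$ is the positive root $v$ of*

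$$\int_0^1\frac{(1+\epsilon)t^{2\beta}}{\epsilon t^{2\beta}+v}\,dt=1.$$

*In particular, $v_\beta(0)=1/(2\beta+1)$.*

*(b) If $\lambda_i=i^{-\beta}$ with $\beta>1/2$, then, for an arbitrary sequence $L=1+\epsilon\ge1$,*

$$\Delta(\epsilon)\asymp_P\sigma^2k\,n^{2\beta}\,\min(L,\,n/k)^{1-2\beta}.$$

*(c) If $\lambda_i=e^{-\beta i}$, then $\Delta(0)\asymp_P\sigma^2(k/n)^2e^{2\beta n}$. For fixed $\epsilon>0$,*

$$\Delta(\epsilon)=\sigma^2\exp\{(2\beta+o_P(1))\,n/L\}.$$

For comparison, consider the mean remainder of (1.2) at a set of size $s$. In case (b) it is of order $\sigma^2sn^{2\beta}\log p$, while the optimal remainder falls to $\sigma^2nk^{2\beta}$ as $L$ grows. In case (c) it is of order $\sigma^2n^{-1}s\,e^{2\beta n}\log p$. It is therefore too large by a factor of order at least $n/k$ for $L=1$, and by an exponential factor for every fixed $L>1$.

## 5 Discussion

When $Q=I$, the effective variance does not depend on $\epsilon$, and a leading constant equal to one is free. In an ill-posed problem it has a price. Discounting the noisy directions reduces the variance, but it lets the approximation error leak into the estimated coefficients. Equations (2.1) and (3.4) describe the best balance between the two effects.

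The results have the following limits. The lower bounds concern Gaussian dictionaries and expected risk. The two sides of Theorem 2 differ by a factor $1\pm\delta$ in $\epsilon$, and by a constant factor in $\epsilon$ when $\epsilon\asymp k/n$. The range $L\gg n/k$ is settled only for the operators of Corollary 3(b). Finally, the optimal tuning uses $s$, whereas (3.1) needs only an upper bound on the size of the oracle model.

## 6 Proofs

Write $w=\langle W\rangle$ and $b=\langle WM\rangle$. From $N+D=LI$ and $NM+W=LI$ we obtain

$$W-D=N(I-M),\qquad H=2W-L(I-M)-WM,\qquad W\Sigma W=vWM.\tag{6.1}$$

Equation (2.2) says that $L\langle I-M\rangle=\delta$. Hence

$$w=\delta+\langle DM\rangle\in[\delta,1+\delta],\qquad \langle H\rangle=2w-\delta-b.\tag{6.2}$$

In particular, $\mu\le2$.

**Lemma 2.** *If $\Phi$ is $W$-isometric, then, for all $t$ with $\|t\|_0\le s$,*

$$F(\hat\theta)+(w-3\delta_1)\|\hat\theta-t\|^2\le F(t)+\rho.$$

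**Proof.** Fix $l$. Let $x=\theta^l+\mu^{-1}\Phi^TW(z-\Phi\theta^l)$, let $\tilde x$ be its soft-thresholded version, and let $S$ be the set of the $m$ retained indices. Define

$$F_l(t)=F(t)+\mu\|t-\theta^l\|^2-\|W^{1/2}\Phi(t-\theta^l)\|^2=\mu\|t-x\|^2+2P(t)+\text{const}.$$

By (2.4), $F(t)\le F_l(t)\le F(t)+2\delta_1\|t-\theta^l\|^2$ whenever $\|t\|_0\le m$. The function $F_l$ is separable, and allowing $t_j$ to be nonzero lowers its minimum by $\mu\tilde x_j^2$. So $\theta^{l+1}$ minimizes $F_l$ over $m$-sparse vectors, and $F(\theta^{l+1})\le F(\theta^l)$.

Let $t$ have support $J$ with $|J|\le s$. We use strong convexity for $j\in S$, and the bound $x_jt_j-\alpha\omega_j|t_j|/\mu\le|\tilde x_j||t_j|$ for $j\notin S$. This gives

$$F_l(t)-F_l(\theta^{l+1})\ge\mu\|t-\theta^{l+1}\|^2-2\mu\|\tilde x_{J\setminus S}\|\,\|t_{J\setminus S}\|.$$

Since $|J\setminus S|/|S\setminus J|\le s/m\le\delta_1^2$, the choice of $S$ implies $\|\tilde x_{J\setminus S}\|\le\delta_1\|\theta^{l+1}_{S\setminus J}\|$. Also $2\|\theta^{l+1}_{S\setminus J}\|\|t_{J\setminus S}\|\le\|t-\theta^{l+1}\|^2$ and $\mu(1-\delta_1)\ge w-\delta_1$. Therefore, for $l<l_*$,

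$$(w-\delta_1)\|t-\theta^{l+1}\|^2\le F(t)-F(\hat\theta)+2\delta_1\|t-\theta^l\|^2.$$

Put $e_l=(w-3\delta_1)\|t-\theta^l\|^2-F(t)+F(\hat\theta)$. The last inequality yields $e_{l+1}\le\frac{2\delta_1}{w-\delta_1}e_l$, and the factor lies in $(0,1/2)$. Moreover, $F(\hat\theta)\le F(0)$ and

$$F(t)-F(0)\ge(w-\delta_1)\|t\|^2-2\sqrt{2F(0)}\,\|t\|.$$

Thus $e_0\le2\sqrt{2F(0)}\|t\|-2\delta_1\|t\|^2\le F(0)/\delta_1$, and $e_{l_*}\le\rho$. ∎

**Proof of Theorem 1.** Fix $J$ with $|J|\le s$, and $t$ supported in $J$ with $\Phi t=f_J$. Put $r=f-f_J$, $h=\hat\theta-t$, $u=\Phi h$ and $\zeta=\Phi^TW\xi$, so that $\zeta_j\sim N(0,\omega_j^2)$. Let

$$X=\sup_{0<\|h'\|_0\le2m}\frac{\big(\zeta^Th'+P(t)-P(t+h')\big)_+}{\|h'\|}.$$

Convexity of the absolute value and the Cauchy–Schwarz inequality give

$$X^2\le\sum_{t_j\ne0}\big(\zeta_j-\alpha\omega_j\operatorname{sign}t_j\big)^2+\sum_{t_j=0}\big(|\zeta_j|-\alpha\omega_j\big)_+^2.\tag{6.3}$$

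We have $F(\hat\theta)-F(t)=u^TWu-2u^TW(r+\xi)+2P(\hat\theta)-2P(t)$. By Lemma 2 and (2.4),

$$(2w-4\delta_1)\|h\|^2\le2u^TWr+2X\|h\|+\rho.$$

On the other hand, by (6.1), completion of the square in $r$, (2.4) and (6.2),

$$\begin{aligned}\|D^{1/2}(u-r)\|^2-L\|r\|^2+2u^TWr&=u^TDu+2u^T(I-M)Nr-r^TNr\\&\le u^THu\le(2w-\delta-b+\delta_1)\|h\|^2.\end{aligned}$$

Adding the two inequalities, we obtain

$$\|D^{1/2}(u-r)\|^2\le L\|r\|^2+2X\|h\|-(b+5\delta_1)\|h\|^2+\rho.\tag{6.4}$$

If $\gamma=0$, the left-hand side equals $\|\hat f-f\|^2$, whence

$$\|\hat f-f\|^2\le L\|r\|^2+X^2/(b+\delta/2)+\rho.\tag{6.5}$$

(i) With probability at least $1-2p^{-\tau}$, one has $|\zeta_j|\le\alpha\omega_j$ for all $j$. On this event (6.3) gives $X^2\le4\alpha^2\sum_{j\in J}\omega_j^2$ for every $J$, and (3.1) follows from (6.5).

(ii) Choose $J$ with $\|r\|=d_s(f)$. By (6.1) and the $WM$-isometry,

$$\operatorname{Var}(\zeta^Th')\le v(b+\delta_1)\|h'\|^2\quad\text{for }\|h'\|_0\le2m.\tag{6.6}$$

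In particular, $\omega_j^2\le v(b+\delta_1)$. A standard normal variable $\eta_1$ satisfies $\mathbb E(|\eta_1|-\alpha)_+^2\le e^{-\alpha^2/2}=s/p$. Hence, by (6.3),

$$\mathbb EX^2\le v(b+\delta_1)\{s(1+\alpha^2)+s\}=2kv(b+\delta_1).$$

By (6.6), $X$ is a Lipschitz function of $\eta$ with constant $\sqrt{v(b+\delta_1)}$. Gaussian concentration and (6.5) give (3.3).

For general $\gamma$, put $T=I-D^{1/2}$. Then $0\preceq T\preceq\Gamma$ and $\hat f-f=D^{1/2}(u-r)+T\xi$. Since $\|u\|^2\le2\|h\|^2$, we have $2u^TD^{1/2}T\xi\le2\delta_1\|h\|^2+\|T\xi\|^2/\delta_1$. Together with (6.4), this gives

$$\|\hat f-f\|^2\le L\|r\|^2+\frac{X^2}{b+3\delta_1}+\frac{11}\delta\|T\xi\|^2-2r^TD^{1/2}T\xi+\rho.$$

The vector $r$ is not random, so taking expectations proves (3.2). ∎

**Proof of Lemma 1.** We have $\|W\|\le L\le\Lambda$ and $L\|M\|\le\Lambda$. By (6.1) and (6.2), each of the four matrices satisfies $0\preceq A\preceq2\Lambda I$ and $\langle A\rangle\le3$. Hence $\operatorname{Tr}A^2\le6n\Lambda$.

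For a fixed unit vector $h$, the coordinates of $X=\sqrt n\,\Phi h$ are independent and centered, with unit variances and sub-gaussian norms at most $K$. The Hanson–Wright inequality [17] states that

$$\mathbb P\big(|X^TAX-\operatorname{Tr}A|>x\big)\le2\exp\Big\{-c\min\Big(\frac{x^2}{K^4\operatorname{Tr}A^2},\frac x{K^2\|A\|}\Big)\Big\}.$$

For $x=n\delta_1/2$ the right-hand side is at most $2\exp(-c_K\delta^2n/\Lambda)$.

The norm of a symmetric matrix is at most twice the maximum absolute value of its quadratic form on a $1/4$-net of the sphere. Such nets for all supports of size $2m$ can be chosen with at most $\binom p{2m}9^{2m}\le\exp(202\delta^{-2}k)$ points in total. A union bound completes the proof. For $A=I$ the same argument applies with $\Lambda=1$. ∎

**Proof of Corollary 1.** Let $\kappa=1-\delta$. At the point $V(\kappa\epsilon)/\kappa$, the left-hand side of (2.2) is at most

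$$\frac{\kappa L}{1+\kappa\epsilon}=1-\frac\delta{1+\kappa\epsilon}\le1-\frac\delta L.$$

So $v\le V(\kappa\epsilon)/\kappa$. Now apply (3.2). ∎

The lower bounds rest on the next lemma. Its prior takes the usual independent block prior on the coefficients (see, e.g., [9, 18]) and distorts the resulting signal by a spectral filter $g$.

**Lemma 3.** *Let $\Phi$ have independent $N(0,1/n)$ entries, and let $g\in[0,\infty)^n$ satisfy $\max_ig_i^2/\sigma_i^2\le1/6$. Put*

$$G=n\langle g\rangle^2,\qquad G_\epsilon=G-\epsilon n\operatorname{var}(g),\qquad a=s^{-1}\sum_ig_i^2/\sigma_i^2,$$

*and assume $G_\epsilon\ge0$. Then $\Delta(\epsilon)\ge G_\epsilon-Y$, where $Y\ge0$ is a function of $\Phi$ with*

$$\mathbb EY\le8Gp^{-1/2}+q\|g\|^2+3\sum_ig_i^4/\sigma_i^2.$$

*Here $q$ is a number with $q\le(s/p)e^{3a}$. Moreover, $q\to0$ if $p/s\to\infty$ and $\limsup a/\log(p/s)<2$.*

**Proof.** *The prior.* Work in the eigenbasis of $\Sigma$, in which $Z=\sqrt n\,\Phi$ is still a standard Gaussian matrix. Take $s$ disjoint blocks of $B=\lfloor p/s\rfloor\ge p/(2s)$ indices. Let $u$ have one nonzero entry $\pm s^{-1/2}$ in each block. The positions and signs are uniform, mutually independent, and independent of $Z$. Put $f_i=g_i(Zu)_i$.

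We have $d_s(f)\le\|f-\langle g\rangle Zu\|$. Bounding the supremum by the Bayes risk therefore gives

$$\Delta(\epsilon)\ge\mathbb E\big[\|f\|^2-L\|f-\langle g\rangle Zu\|^2\,\big|\,Z\big]-\mathbb E\big[\|\mathbb E(f\mid z,Z)\|^2\,\big|\,Z\big].\tag{6.7}$$

The first term equals $\sum_ic_i\chi_i$, where

$$c_i=2g_i\langle g\rangle-\langle g\rangle^2-\epsilon(g_i-\langle g\rangle)^2$$

and $\chi_i$ is the average of $Z_{ij}^2$ over the $sB$ indices in use. Here $\sum c_i=G_\epsilon$, $\sum|c_i|\le4G$ and $\mathbb E|\chi_i-1|\le2p^{-1/2}$. Let $Y$ be the sum of $|\sum c_i(\chi_i-1)|$ and the last conditional expectation in (6.7).

*The posterior mean.* Define $q=\mathbb E\|\mathbb E(u\mid z,Z)\|^2$. Fix $i$, let $X=(Zu)_i$, and let $\mathcal F$ be generated by $Z$ and $(z_l)_{l\ne i}$. The vector $\mathbb E(u\mid\mathcal F)$ is independent of the $i$-th row of $Z$. By this and Jensen's inequality,

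$$\mathbb E\big(\mathbb E(X\mid\mathcal F)\big)^2=\mathbb E\|\mathbb E(u\mid\mathcal F)\|^2\le q.$$

Let $S_t=\operatorname{Var}(X\mid\mathcal F,\sqrt tX+\eta')$, where $\eta'$ is standard normal and independent of $(X,\mathcal F)$. By Proposition 9 and Corollary 2 of [8],

$$\frac d{dt}\,\mathbb ES_t=-\mathbb ES_t^2.$$

Since $X$ is standard normal, $\mathbb ES_t^2\le\mathbb EX^4=3$. Observing $z_i$ corresponds to $t=g_i^2/\sigma_i^2$, so

$$\mathbb E\big(\mathbb E(X\mid z,Z)\big)^2\le q+3g_i^2/\sigma_i^2.$$

Multiplying by $g_i^2$ and summing over $i$ proves the bound on $\mathbb EY$.

*Bounds on $q$.* The contribution of one block to $q$ can only increase if the other blocks are revealed. The observation then reduces to $y'=\pm\psi_j+\eta$, with $(j,\pm)$ uniform over $2B$ values. The known vectors $\psi_1,\dots,\psi_B$ are independent $N(0,\operatorname{diag}(t_i))$, where $t_i=g_i^2/(s\sigma_i^2)\le1/6$ and $\sum t_i=a$.

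Let $\ell_{j,\pm}=\exp(\pm\psi_j^Ty'-\|\psi_j\|^2/2)$, and let $\pi=\ell/\sum\ell$ be the posterior distribution. Write $\mathbb E_0$ for expectation when $y'$ is standard normal and independent of the $\psi_j$. Then

$$q\le\mathbb E\sum\pi^2=\frac1{2B}\,\mathbb E_0\frac{\sum\ell^2}{\sum\ell}.$$

The inequality of arithmetic and geometric means gives $\sum\ell\ge2B\exp(-\frac1{2B}\sum_j\|\psi_j\|^2)$. Also $\mathbb E_0(\ell_{j,\pm}^2\mid\psi)=e^{\|\psi_j\|^2}$. By symmetry and convexity,

$$q\le\frac1{2B}\,\mathbb E\exp\Big(\|\psi_1\|^2+\frac1{2B}\sum_j\|\psi_j\|^2\Big)\le\frac{\mathbb Ee^{3\|\psi_1\|^2/2}}{2B}=\frac{\prod_i(1-3t_i)^{-1/2}}{2B}\le\frac spe^{3a}.$$

Finally, $\mathbb E\sum\pi^2=\mathbb E\pi_*$, where the star denotes the true value of $(j,\pm)$. Write $\pi_*=\ell_*/(2B\bar\ell)$, where $\bar\ell$ is the average of the $\ell_{j,\pm}$. The variable $\log\ell_*$ has mean $a/2$ and variance at most $2a$. Since $\bar\ell=d\mathbb P/d\mathbb P_0$, we have $\mathbb P(\bar\ell\le x)\le x$. Hence

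$$\log\pi_*\le a/2-\log(p/s)+O_P(1+\sqrt a).$$

As $\pi_*\le1$, the last claim follows. ∎

**Proof of Theorem 2.** Given $\epsilon'$ and $R=R(\epsilon')$, we use the notation

$$x_i=\Big(\frac R{n\sigma_i^2}\Big)^{1/3},\qquad\tilde x_i=\frac R{k\sigma_i^2}=\frac nk\,x_i^3.$$

Note that $p/s\ge n/k\ge C$, and that $C$ may be taken large. Each of the three steps below fails with probability at most $\delta/3$.

*Step 1: the upper bound.* Let $\epsilon'=(1-\delta)\epsilon$ and $S=\{i:\ x_i>\tilde x_i+\delta\epsilon/(2L)\}$. Use the estimator of Theorem 1(ii) with $\delta/2$ in place of $\delta$, with $\rho=R$, and with

$$\gamma_i=2x_i1_{\{i\in S\}}+(C_0k/n-\epsilon)_+.$$

On $S$ we have $x_i<\sqrt{k/n}$. Also $\Lambda\le\max\{2L,\,4n/(C_0k)\}$. Choosing first $C_0$ and then $C$ large, we ensure that $\gamma_i\le1$ and that Lemma 1 applies with the required probability.

Let $\kappa=1-\delta+\delta/(2L)\ge1/2$. For all $i$,

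$$\epsilon'+x_i+\tilde x_i\le\kappa\epsilon+x_i1_{\{i\in S\}}+2\tilde x_i\le\kappa(\epsilon+\gamma_i+4\tilde x_i).$$

By (3.4), the left-hand side of (2.2) at the point $4R/k$ is at most $\kappa L/(1+\epsilon')\le1-\delta/(2L)$. Thus $v\le4R/k$.

For $i\in S$ we have $\epsilon'+x_i+\tilde x_i\le3Lx_i/\delta$. Using (3.4) again,

$$\sum_{i\in S}x_i^2\sigma_i^2=\frac Rn\sum_{i\in S}\frac1{x_i}\le\frac{3LR}{\delta(1+\epsilon')}\le\frac{6R}\delta.$$

The upper bound now follows from (3.2).

*Step 2: the trace term of the lower bound.* We show that

$$\Delta(\epsilon)\ge\tfrac14\big(k/(4n)-\epsilon\big)_+^2\operatorname{Tr}\Sigma.\tag{6.8}$$

Take the prior $f\sim N(0,t\Sigma)$ with $t>0$, independent of $\Phi$. Its Bayes risk is $\frac t{1+t}\operatorname{Tr}\Sigma\ge(t-t^2)\operatorname{Tr}\Sigma$.

Given $f$, the $p$ variables $\sqrt n\,\varphi_j^Tf/\|f\|$ are independent standard normal. For large $p/s$, each has square at least $\log(ep/s)$ with probability at least $(s/p)^{2/3}$. Let $\Omega$ be the event that at least $s$ of them do. By Chebyshev's inequality, $\mathbb P(\Omega^c\mid f)\le4(s/p)^{1/3}$. By Markov's inequality,

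$$\mathbb E(\|f\|^21_\Omega\mid\Phi)\ge\tfrac12t\operatorname{Tr}\Sigma$$

outside an event of probability at most $8(s/p)^{1/3}$.

By Lemma 1 we may also assume that $\|\Phi h\|^2\le2\|h\|^2$ for $\|h\|_0\le s$. Then on $\Omega$ there is $J$ with $|J|=s$ and

$$\|f_J\|^2\ge\tfrac12\sum_{j\in J}(\varphi_j^Tf)^2\ge k\|f\|^2/(2n).$$

Consequently $\mathbb E(d_s^2(f)\mid\Phi)\le(1-k/(4n))\,t\operatorname{Tr}\Sigma$, and

$$\Delta(\epsilon)\ge\big\{t(k/(4n)-\epsilon)-t^2\big\}\operatorname{Tr}\Sigma.$$

Optimizing over $t$ gives (6.8).

*Step 3: the term $R$ of the lower bound.* Let $\epsilon'=(1+\delta)\epsilon$ and $U_i=(1+\epsilon')/(\epsilon'+x_i+\tilde x_i)$. Then $\langle U\rangle=1$. Averaging the identity $(\epsilon'+x_i+\tilde x_i)U_i^2=(1+\epsilon')U_i$ gives

$$\epsilon'\operatorname{var}(U)+\langle(x+\tilde x)U^2\rangle=1.\tag{6.9}$$

We claim that

$$\sum_ix_i^3U_i^2\le k,\qquad\langle x^3U^4\rangle\le4,\qquad\max_ix_i^3U_i^2\le4.\tag{6.10}$$

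The first bound is $\langle\tilde xU^2\rangle\le1$. If $\epsilon'\le1$, then $(x_i+\tilde x_i)U_i\le2$, and the other two follow from $\langle xU^2\rangle\le1$ and $x_i^3\le(x_i+\tilde x_i)^2$. If $\epsilon'>1$, then $U_i\le2$, so $\langle x^3U^4\rangle\le4k/n$ and $x_i^3U_i^2\le2(1+\epsilon')k/n\le4$.

If $\epsilon\le k/(8n)$ and $R\le(k/n)^2\operatorname{Tr}\Sigma$, then (6.8) already gives $\Delta(\epsilon)\ge R/256$. Otherwise,

$$\langle U^2\rangle\le9n/k.\tag{6.11}$$

Indeed, for $\epsilon>k/(8n)$ this follows from (6.9). For $R>(k/n)^2\operatorname{Tr}\Sigma$ it follows from $\langle U^2\rangle^2\le\langle x^3U^4\rangle\langle x^{-3}\rangle\le4\operatorname{Tr}\Sigma/R$.

We apply Lemma 3 with $g=c\sqrt{R/n}\,U'$, where $c^2\le1/24$ and $0\le U'\le U$ is chosen below. By (6.10),

$$\max_ig_i^2/\sigma_i^2\le1/6,\qquad\sum_ig_i^4/\sigma_i^2\le4c^4R,\qquad G\le c^2R.$$

*Case 1: $\langle\min(U,\sqrt{n/s})\rangle\ge\delta/8$.* Take $U'=\min(U,\sqrt{n/s})$. The ratio $\langle\min(U,t)^2\rangle/\langle\min(U,t)\rangle^2$ is nondecreasing in $t$, since its derivative is a nonnegative multiple of $t\langle\min(U,t)\rangle-\langle\min(U,t)^2\rangle\ge0$. Hence (6.9) gives $\epsilon'\operatorname{var}(U')\le\langle U'\rangle^2$, and

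$$G_\epsilon\ge c^2R\Big(\frac\delta8\Big)^2\frac\delta{1+\delta}\ge\frac{c^2R\delta^3}{96}.$$

By (6.10), $a\le c^2\log(ep/s)$, so $q\le2(s/p)^{7/8}$. Since $\|g\|^2\le c^2R\sqrt{n/s}$ and $n\le p$, we get $q\|g\|^2\le2c^2R(s/p)^{3/8}$.

*Case 2: the opposite inequality holds.* Take $U'=(U-\sqrt{n/s})_+$. Then $\langle U'\rangle\ge1-\delta/8$ and $\operatorname{var}(U')\le\operatorname{var}(U)$, so

$$G_\epsilon\ge c^2R\Big(1-\frac\delta4-\frac1{1+\delta}\Big)\ge\frac{c^2R\delta^3}{96}.$$

On the support of $U'$ we have $1/s\le U_i^2/n$. Therefore $a\le c^2\langle x^3U^4\rangle\le1/6$ and $q\le2s/n$. By (6.11), $q\|g\|^2\le18c^2R/\log(ep/s)$.

In both cases $\mathbb EY\le c^2R\,(12c^2+o(1))$, where $o(1)\to0$ uniformly as $C\to\infty$. Choose $c$ small and then $C$ large, so that $\mathbb EY\le c^2R\delta^4/600$. By Markov's inequality, $\Delta(\epsilon)\ge c^2R\delta^3/200$ with probability at least $1-\delta/3$. Together with (6.8), this proves the lower bound. ∎

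**Proof of Corollary 2.** Let $X_d$ and $Y_d$ be the two terms in braces, and let $R=R(0)$. By (3.4), $\langle\min(1/\tilde x,1/x)\rangle\in[1,2]$. Since the $\sigma_i$ are nondecreasing, this average equals

$$\min_d\big\{X_d/R+(Y_d/R)^{1/3}\big\}.$$

It follows that $R/8\le\min_d(X_d+Y_d)\le10R$. Apply Theorem 2 with $\epsilon=0$. ∎

**Proof of Theorem 3.** For the upper bound, use (3.2) with $\delta/4$ in place of $\delta$ and a negligible $\rho$. If $\epsilon>0$, take $\gamma=0$. If $\epsilon=0$, take $\gamma_i=(k/n)^{3/4}$, so that $\sum\gamma_i^2\sigma_i^2=(k/n)^{1/2}kV(0)$. In both cases $n/(\Lambda k)\to\infty$, and Lemma 1 applies. By Corollary 1 and the monotonicity of $V$,

$$2kv\le\frac{2k}{1-\delta/4}\,V\big((1-\delta)\epsilon\big),$$

and $2/(1-\delta/4)<2+\delta$.

For the lower bound, let $\epsilon'=\epsilon+\delta$, $V=V(\epsilon')$ and $U_i=(1+\epsilon')/(\epsilon'+V/\sigma_i^2)$. Then $\langle U\rangle=1$, and both $U_i$ and $VU_i/\sigma_i^2$ are bounded by constants. As in (6.9),

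$$\epsilon'\operatorname{var}(U)+b_0=1,\qquad\text{where }b_0=n^{-1}\sum_iVU_i^2/\sigma_i^2.$$

Hence $b_1=1-\epsilon\operatorname{var}(U)$ satisfies $b_1\ge\max(b_0,\delta/\epsilon')$.

Apply Lemma 3 with $g=\sqrt{G/n}\,U$ and $G=(2-\delta/2)kV/b_1=O(kV)$. Then

$$G_\epsilon=(2-\delta/2)kV,\qquad a=\frac{Gb_0}{sV}\le(2-\delta/2)\log(ep/s).$$

Since $p/s\ge n/k\to\infty$, we have $q\to0$. Furthermore, $\max g_i^2/\sigma_i^2=O(k/n)$ and $\|g\|^2=O(kV)$. Thus $\mathbb EY=o(kV)$, and Markov's inequality completes the proof. ∎

**Proof of Corollary 3.** (a) Under the substitution $V=\sigma^2n^{2\beta}v$, the left-hand side of (2.1) is a Riemann sum of the stated integral. The integral is continuous in $(\epsilon,v)\in[0,\infty)\times(0,\infty)$ and strictly decreasing in $v$. So $V(\epsilon)/(\sigma^2n^{2\beta})\to v_\beta(\epsilon)$, and $v_\beta$ is continuous. Apply Theorem 3 with arbitrarily small $\delta$.

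(b) For $2\le L\le n$, rewrite (3.4) as

$$\sum_i\frac{x_i+\tilde x_i}{\epsilon+x_i+\tilde x_i}=\frac nL.$$

Let $d=\lceil2n/L\rceil$. If $\tilde x_d>\epsilon$, each of the first $d$ terms exceeds $1/2$, which is impossible. Hence $R\le\sigma^2k\epsilon d^{2\beta}$.

Conversely, $x_i\le\sqrt{k/n}+\tilde x_i$. For $k/n\le1/16$ this gives

$$\frac nL\le\frac n{2L}+\sum_i\min\Big(1,\frac{2\tilde x_i}\epsilon\Big)\le\frac n{2L}+C_\beta\Big(\frac R{\sigma^2k\epsilon}\Big)^{1/(2\beta)}.$$

So $R(\epsilon)\asymp\sigma^2kn^{2\beta}L^{1-2\beta}$, and Theorem 2 proves the claim for $3\le L\le n/(Ck)$. The range $L<3$ follows from (a) and the monotonicity of $\Delta$. Monotonicity also gives the upper bound for $L>n/(Ck)$.

It remains to prove a lower bound of order $\sigma^2nk^{2\beta}$ for all $L$. By the sparse Varshamov–Gilbert lemma [15, Lemma 4.10], for large $p/s$ there are at least $e^{ck}$ unit $s$-sparse vectors at mutual distances at least $1/2$. Let $u$ be uniform among them and put $f=\sqrt r\,\Phi u$, so that $d_s(f)=0$. Unconditionally, $f\sim N(0,rI/n)$. The mutual information therefore satisfies

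$$I(u;z\mid\Phi)\le I(f;z)=\frac12\sum_i\log\Big(1+\frac r{n\sigma^2i^{2\beta}}\Big)\le C_\beta\Big(\frac r{n\sigma^2}\Big)^{1/(2\beta)}.$$

Take $r=c'\sigma^2nk^{2\beta}$. By Markov's inequality, the information given $\Phi$ is at most $ck/4$ with probability as close to one as desired, provided $c'$ is small. By Lemma 1, the signals are $\sqrt r/4$-separated with probability tending to one. Since $k\to\infty$, Fano's inequality bounds $\Delta(\epsilon)$ from below by a constant multiple of $r$.

(c) The first claim follows from Corollary 2, since the choice $d=0$ bounds the minimum by $C_\beta\sigma^2n^{-2}e^{2\beta n}$. For fixed $\epsilon>0$, equation (2.1) reads

$$\sum_i\big(1+\epsilon\sigma^2e^{2\beta i}/V\big)^{-1}=n/L.$$

The left-hand side differs by $O(1)$ from the number of indices with $\epsilon\sigma^2e^{2\beta i}\le V$. Hence $V(\epsilon)\asymp\sigma^2e^{2\beta n/L}$. Apply Theorem 3 with arbitrarily small $\delta$. ∎
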